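# Sampling the Whole Interpretable Space: Approximate Counting of Connected Subgraphs and Global Skyline Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A skyline explanation of a graph neural network (GNN) is judged by how many connected explanatory subgraphs it dominates. There are exponentially many such subgraphs, and existing guarantees cover only those that an algorithm has visited. This paper shows how to access the whole space. (1) We give a polynomial-time almost uniform sampler and a fully polynomial randomized approximation scheme (FPRAS) for connected subgraphs that need be neither spanning nor acyclic. They apply to every symmetric directed graph, to every undirected graph of minimum degree four, and to every weighted graph with polynomially bounded edge weights of at least two. (2) For every fixed weight below one, we show that approximate counting is NP-hard. (3) We use the sampler to compute skyline explanations whose dominance power is guaranteed over the entire interpretable space.

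## I. Introduction

A GNN explainer accounts for the output at a target node by returning subgraphs around that node. Qiu, Che, Khan and Wu [1] ask for $k$ connected subgraphs that together dominate as many other explanations as possible under several measures. Their algorithm is a $\frac14$-approximation relative to the candidates it verifies. Its guarantee does not cover the rest of the interpretable space, for which their only procedure is exhaustive enumeration.

Uniform samples from that space would let us estimate dominance power. The obvious way to obtain them fails.

**Example 1.** Let the target have $d$ neighbors, each with one further neighbor of its own, and let every edge be present in both directions. Of the $16^d$ edge sets, only $13^d$ form a connected subgraph together with the target. Enumeration and rejection sampling both take exponential time, already at two hops. Dynamic programming handles this example, but it does not extend to neighborhoods with many cycles. □

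Can connected subgraphs be sampled in polynomial time, with no upper bound on degrees or treewidth?

**Contributions.**

(1) *Sampling and counting.* We give a sampler and an FPRAS whenever all edge weights are at least one, and those at nodes of degree two or three are at least two (Theorem 2). In [1], edges are ordered pairs. For symmetric graphs this corresponds to weight three, so the theorem covers all of them.

(2) *Hardness.* Some lower bound on the weights is necessary (Theorem 1).

(3) *Global skyline explanations.* We obtain a $(1-1/e)$ guarantee, up to a small additive error, with dominance counted over the whole space (Theorem 8). The benchmark may use any supplied candidate and any explanation that is not extremely rare in quality.

One range remains open: weights in $[1,2)$ at nodes of degree two or three. In particular, we do not settle the unweighted undirected problem for graphs that have such nodes.

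**Related Work.**

*Explanations and skylines.* Dominance power originates in representative skyline selection [2]. Multi-objective explainers enumerate subgraphs [3] or explore a selected subfamily [1]. The complexity of finding a single factual or counterfactual explanation is studied in [4].

*Counting connected subgraphs.* The closest earlier result is the FPRAS of Guo and Jerrum for connected *spanning* subgraphs [5], which also follows from log-concavity of matroids [6]. Recent schemes handle two-terminal reliability [7] and common bases of two matroids [8]. These methods allow arbitrary edge weights, which Theorem 1 rules out for our problem. For connected node-induced subgraphs, there is a scheme parameterized by subgraph size [9]. There is also a sampler for weights below a threshold that vanishes as the maximum degree grows [10]. We know of no earlier FPRAS for the classes in Theorem 2.

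*Techniques.* Allowing a Markov chain one defect is an idea from matching algorithms [11]. Our analysis follows the local-to-global argument of Garland [12] and the discrete Bochner method [13]. The related curvature criteria of [8], [14] concern families closed under subsets or supersets, and connected edge sets are closed under neither. The new ingredient is a Bochner identity whose terms range over configurations with zero, one and two defects.

## II. Graphs and Interpretable Spaces

**Explanations.** Let $G=(V,E)$ with $E\subseteq V\times V$ have no self-loops. Let $v_t$ be the target and $G^L(v_t)$ its $L$-hop subgraph. Let $\mathcal U$ consist of the edge sets of $G^L(v_t)$ that, together with $v_t$, form a connected subgraph when directions are ignored. The *interpretable space* $\zeta\subseteq\mathcal U$ consists of the nonempty members that are factual or counterfactual [1]. Membership in $\zeta$ and all measures are assumed computable in polynomial time.

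An explanation *dominates* another if it is at least as good in every measure and better in one. The *dominance power* $\mathsf{DS}(\mathcal G)$ is the number of members of $\zeta$ dominated by some member of $\mathcal G$.

**Link graphs.** Let $H$ be a connected simple undirected graph with $n$ nodes, a set $E_H$ of $m\ge1$ *links*, and a root $r$. Each link $e$ has a rational weight $\lambda_e>0$, and $\Lambda=\max_e\lambda_e$. For $F\subseteq E_H$, put $\pi(F)=\prod_{e\in F}\lambda_e$.

A *fragment* of $F$ is a connected component of $(V(H),F)$ that contains a link and does not contain $r$. Let $\Omega_j$ be the family of sets with exactly $j$ fragments. Thus $\Omega_0$ represents the connected subgraphs containing $r$, with $\emptyset$ standing for $r$ alone. Define
$$Z=\sum_{F\in\Omega_0}\pi(F),\qquad \mu(F)=\pi(F)/Z\quad(F\in\Omega_0).$$

To represent $\mathcal U$, let $H$ be the undirected graph underlying $G^L(v_t)$, with $r=v_t$. Give a link weight $3$ if both of its directions lie in $E$, and weight $1$ otherwise. A selected two-way link can be used in three ways, so $|\mathcal U|=Z$. Drawing $F\sim\mu$ and making these choices uniformly gives a uniform member of $\mathcal U$.

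## III. The Sampling Problem

### A. Formulation

A *sampler* with error $\eta$ outputs a set whose law is within total variation distance $\eta$ of $\mu$. An *FPRAS* returns a number in $(1\pm\epsilon)Z$ with probability at least $3/4$, in time polynomial in the input size and $1/\epsilon$. We charge unit cost for arithmetic and biased coin flips.

An instance is *admissible* if

- $\lambda_e\ge1$ for every link $e$; and
- $\lambda_e\ge2$ whenever $e$ has an endpoint other than $r$ of degree two or three in $H$.

Increasing weights preserves admissibility.

### B. Computational Complexity

**Theorem 1.** *Fix rational $\lambda,\delta\in(0,1)$. When all weights equal $\lambda$, approximating $Z$ within a factor $2^{n^{1-\delta}}$ is NP-hard.*

*Proof.* We reduce from the NP-hard unweighted Steiner tree problem. Take a connected graph with $h$ edges, $p$ terminals including $r$, and optimum $s$. Replace each edge by a path of $\ell$ links. Attach $M$ leaves to each terminal, where $M$ is the least integer with $(1+\lambda)^{-M}\le\lambda^{\ell h}$. Then $n=O(\ell h^2)$.

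Put $W=(1+\lambda)^{Mp}\lambda^{\ell s}$. An optimal tree with arbitrary leaves shows $Z\ge W$.

For an upper bound, classify the members of $\Omega_0$ by their fully selected paths. There are at most $2^h$ classes. In a class that reaches every terminal, these paths and the leaves contribute at most $W$. The same holds for every other class, by the choice of $M$. Each remaining path contributes at most $(1-\lambda)^{-2}$, since only a prefix and a suffix can be selected. Hence
$$W\le Z\le\bigl(2(1-\lambda)^{-2}\bigr)^hW.$$

Take $\ell=h^c$ for an integer $c>2/\delta$. Then $h+n^{1-\delta}=o(\ell)$, so the stated approximation determines $s$ for all large $h$. □

## IV. Generating Connected Subgraphs

### A. Main Result and Algorithm

**Theorem 2.** *Admissible instances have a sampler with error $\eta$ that runs in time $\widetilde O(\Lambda m^5n^2/\eta)$. If $\Lambda$ is polynomially bounded, $Z$ has an FPRAS.*

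**Corollary 3.** *There is an FPRAS for the number of weakly connected subgraphs of a symmetric directed graph, and for the number of connected subgraphs of an undirected graph of minimum degree four. This holds with or without a prescribed node.*

*Proof.* Work in one component of the input at a time, and take all weights equal to $3$ or to $1$, respectively. If no node is prescribed, the count is $\sum_v Z_v\,\mathbb E_{\mu_v}[1/|V(F)|]$, where the subscript indicates the root and $V(F)$ includes it. Each expectation is at least $1/n$, so it can be estimated by sampling. □

**Active links.** A link *touches* a fragment if it has an endpoint in it. A link of $F$ is a *split* if deleting it divides a fragment into two fragments. The set $I(F)$ of *active* links is defined as follows.

- If $F\in\Omega_0$, every link is active.
- Otherwise, a link is active if it touches a fragment and is not a split.

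Write $F\oplus e$ for the result of toggling $e$. Put $c_e(F)=1$ if $e\in F$, and $c_e(F)=\lambda_e$ otherwise.

**The chain.** One step of the chain $P$ picks a link $e$ uniformly. If $e\in I(F)$, it toggles $e$ with probability $c_e(F)/(2\Lambda)$. So once a fragment appears, the chain modifies only links touching it, until it disappears or rejoins the root. The *trace* $P_0$ records the successive visits of $P$ to $\Omega_0$.

**Algorithm CSample.** Let $J=\lceil\log_2m\rceil$ and $s=mJ$.

1. Multiply every weight by $2^J$, and set $F:=E_H$.
2. Perform stages $0,\dots,s$. Before each stage $i\ge1$, halve the weight of a link $e_i$, so that each link is halved $J$ times in total.
3. In each stage, run $P$ from $F$ with the current weights until it has returned to $\Omega_0$ exactly $t$ times. If this takes more than $T$ steps, stop and output $E_H$.
4. Output the final state.

The parameters $t$ and $T$ are fixed in Section IV-C.

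**Hinges.** The main obstacle in the analysis is the following configuration. A *hinge* is a pair $(F,z)$ such that $F\in\Omega_1$, the node $z$ has degree two in $F$, and both links of $F$ at $z$ are splits.

**Example 2.** On the path $r,1,2,3,4,5$, let $F=\{12,23,34,45\}$. The active links are $r1$, $12$ and $45$. The splits are $23$ and $34$, and $(F,3)$ is a hinge. Deleting both splits leaves two fragments rather than three, because node $3$ drops out of the subgraph. □

### B. Spectral Gap

We use two observations throughout.

- Fragments that do not touch $e$ are the same in $F$ and $F\oplus e$.
- If $e$ is not a split of $F$, at most one fragment of $F\oplus e$ touches $e$.

Say that $e$ *guards* $F$ if $F$ has no fragment, or has exactly one and $e$ touches it. For $F\in\Omega_0\cup\Omega_1$, the observations give
$$e\in I(F)\iff e\text{ guards both }F\text{ and }F\oplus e.\tag{1}$$

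Hence $P$ stays in $\Omega_0\cup\Omega_1$ and is reversible with respect to $\pi$. Since $H$ is connected, every $F\ne E_H$ has an active link that it does not contain. So $P$ is irreducible. Its trace $P_0$ is irreducible and reversible with respect to $\mu$, with holding probabilities at least $1/2$.

**Lemma 4.** *For an admissible instance, $P_0$ has spectral gap at least $1/(2\Lambda m)$.*

The proof selects a family of squares in the Boolean cube, sums an identity over them, and bounds the error terms, all of which come from hinges.

**Good squares.** Two distinct links $e,f$ *cover* $F$ if the fragments of $F$ can be assigned injectively to $e$ and $f$, with each fragment touching its assigned link. Two facts follow.

- **(a)** If $e,f$ cover $F$ and $e$ is not a split of $F$, they cover $F\oplus e$. A fragment not touching $e$ keeps its assignment to $f$. At most one fragment of $F\oplus e$ touches $e$, and it is assigned to $e$.
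- **(b)** If $e$ guards $F$, then $e,f$ cover $F$ and $F\oplus f$ for every $f\ne e$. If $f$ is not a split, apply (a). Otherwise both resulting fragments touch $f$, and one of them touches $e$.

The square with corners $F$, $F\oplus e$, $F\oplus f$ and $F\oplus e\oplus f$ is *good* if $e,f$ cover all four corners. We then call $\{e,f\}$ *good at* each corner.

**Lemma 5.**

1. *At $F\in\Omega_0$, every pair is good.*
2. *At $F\in\Omega_1$, a pair is good exactly when it meets $I(F)$ or consists of the two links of a hinge of $F$.*
3. *At $F\in\Omega_2$, a pair is good exactly when it lies in $I(F)$ and covers $F$.*

*Proof.* Let $F\in\Omega_0\cup\Omega_1$ and $e\in I(F)$. By (1), fact (b) applies to both $F$ and $F\oplus e$. So every pair containing $e$ is good, which proves part 1.

The links $e,f$ of a hinge cover $F$, $F-e$ and $F-f$ by (b). They also cover $F-e-f$, which has one fragment at the far end of each link.

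Conversely, let $\{e,f\}$ be good at $F\in\Omega_1$, with neither link active. The fragment $K$ touches one of them, say $e$, so $e$ is a split. Since the two fragments of $F-e$ are covered, $f$ also touches $K$, and so it is a split too. Deleting both bridges cuts $K$ into three components, and the two outer ones contain links. A covered set has at most two fragments, so the middle component is a single node. This gives a hinge and proves part 2.

In part 3, a good pair covers two fragments, so each of its links touches one. Neither link is a split, since that would give a corner with three fragments.

For sufficiency, let $e,f\in I(F)$ be assigned the fragments $K_1,K_2$, respectively. By (a), they cover $F\oplus e$ and $F\oplus f$. If $e$ does not touch $K_2$, then $K_2$ is unchanged in $F\oplus e$. So $f$ is not a split there, and (a) covers the fourth corner. If $e$ touches $K_2$, then it joins the two fragments and guards $F+e$, so (b) covers the fourth corner. □

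**Harmonic extension.** For a function $g$, write
$$h_e(F)=c_e(F)\bigl(g(F)-g(F\oplus e)\bigr),\qquad \mathcal Lg(F)=\sum_{e\in I(F)}h_e(F).$$

Every $g:\Omega_0\to\mathbb R$ extends to $\Omega_1\cup\Omega_2$ so that $\mathcal Lg=0$ there. To see this, apply the transition rule of $P$ on $\Omega_2$ as well. It never creates a third fragment. It reaches $\Omega_0$ almost surely, since it can always add a link until it does so. Let $g(F)$ be the expected value of $g$ at the first state reached in $\Omega_0$.

For this extension,
$$g-P_0g=\frac{\mathcal Lg}{2\Lambda m}\quad\text{on }\Omega_0.\tag{2}$$
The algorithm never visits $\Omega_2$, which is needed only in the analysis.

**Differences.** For $e,f\in F$, put
$$d_e(F)=g(F)-g(F-e),\qquad d_{ef}(F)=d_e(F)-d_e(F-f).$$
The second expression is symmetric in $e$ and $f$. We sum over four index sets.

| Set | Members |
|---|---|
| $\mathcal A$ | $(F,e)$ with $F\in\Omega_0\cup\Omega_1$ and $e\in F\cap I(F)$ |
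| $\mathcal S$ | $(F,e)$ with $F\in\Omega_1$ and $e$ a split of $F$ |
| $\mathcal Q$ | good squares, indexed by their largest corner $F$ and their pair $\{e,f\}$ |
| $\mathcal H$ | hinges $(F,z)$, with $e,f$ the two links of $F$ at $z$ |

In these sums, $\pi$, $d_e$, $d_f$ and $d_{ef}$ are evaluated at $F$.

**Lemma 6.** *Every harmonic extension satisfies*
$$\sum_{\Omega_0}\pi(\mathcal Lg)^2\ \ge\ \sum_{\mathcal A}(1+\lambda_e)\pi d_e^2+\sum_{\mathcal S}\lambda_e\pi d_e^2+2\sum_{\mathcal Q}\pi d_{ef}^2-2\sum_{\mathcal H}\pi d_ed_f.$$

*Proof.* On a square with largest corner $F$, the sum of $\pi h_eh_f$ over the four corners is
$$\pi(F)\bigl(d_e(F)-d_e(F-f)\bigr)\bigl(d_f(F)-d_f(F-e)\bigr)=\pi(F)d_{ef}(F)^2.$$
Let $\Psi(F)=2\sum h_e(F)h_f(F)$, summed over the unordered pairs that are good at $F$. Then
$$\sum_{F\in\Omega_0\cup\Omega_1\cup\Omega_2}\pi(F)\Psi(F)=2\sum_{\mathcal Q}\pi d_{ef}^2.\tag{3}$$
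We evaluate $\Psi$ by Lemma 5.

*No fragment.* All pairs are good, so
$$\Psi(F)=(\mathcal Lg)^2-\sum_{e\in I(F)}h_e^2.$$

*One fragment.* The pairs meeting $I(F)$ contribute
$$(\mathcal Lg)^2-\sum_{e\in I(F)}h_e^2+2(\mathcal Lg)\sum_{e\notin I(F)}h_e.$$
Since $\mathcal Lg(F)=0$,
$$\Psi(F)=-\sum_{e\in I(F)}h_e^2+2\sum_{z:(F,z)\in\mathcal H}d_ed_f.$$

*Two fragments.* Partition $I(F)$ into $I_1$, $I_2$ and $X$, according to whether a link touches only the first fragment, only the second, or both. The good pairs are the pairs in $I(F)$ that lie neither within $I_1$ nor within $I_2$. Therefore
$$\Psi(F)=(\mathcal Lg)^2-\Bigl(\sum_{I_1}h_e\Bigr)^2-\Bigl(\sum_{I_2}h_e\Bigr)^2-\sum_Xh_e^2\ \le\ -\sum_Xh_e^2.$$

Substitute these expressions into (3). By (1), each $(F,e)\in\mathcal A$ occurs at both $F$ and $F-e$. The corresponding values of $\pi h_e^2$ are $\pi(F)d_e(F)^2$ and $\lambda_e\pi(F)d_e(F)^2$.

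The map $(F,e)\mapsto(F-e,e)$ is a bijection from $\mathcal S$ to the two-fragment states with a chosen link in $X$. The corresponding value of $\pi h_e^2$ is $\lambda_e\pi(F)d_e(F)^2$. Rearranging gives the claim. □

**Lemma 7.** *For an admissible instance,*
$$2\sum_{\mathcal H}\pi d_ed_f\ \le\ \sum_{\mathcal A}\pi d_e^2+\sum_{\mathcal S}\lambda_e\pi d_e^2+2\sum_{\mathcal Q}\pi d_{ef}^2.$$

*Proof.* We distribute the right-hand side among the hinges. Divide each term of $\mathcal A$ or $\mathcal S$ equally between the two endpoints of its link. Divide each term of $\mathcal Q$ equally between the two orderings of its pair.

Fix a hinge $(F,z)$ with links $e,f$. It takes the halves at $z$ of the terms $(F,e),(F,f)\in\mathcal S$. These amount to
$$\tfrac12\pi(F)\bigl(\lambda_ed_e(F)^2+\lambda_fd_f(F)^2\bigr).$$
The node $z$ lies in a fragment, so $z\ne r$. If its degree in $H$ is two or three, then $\lambda_e,\lambda_f\ge2$, and this amount is already at least $2\pi(F)d_e(F)d_f(F)$.

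Otherwise, choose two further links of $H$ at $z$. Let $x$ be either one, and put $F'=F+x$. Since $x\in I(F)$, the set $F'$ has at most one fragment. If it has one, that fragment contains $e$ and $f$. So for each $a\in\{e,f\}$ we have $(F',a)\in\mathcal A\cup\mathcal S$. By Lemma 5, the pair $\{a,x\}$ is good at $F$, and hence at $F'$. The hinge makes two requests for each $a$.

- It requests the half $(a,x)$ of this square, worth $\pi(F')d_{ax}(F')^2$. No other hinge does so, because $(F',a,x)$ determines both $F=F'-x$ and the common endpoint $z$.
- It requests the half at $z$ of $(F',a)$, worth at least $\frac12\pi(F')d_a(F')^2$. This half was not taken in the first step, because $z$ has degree three in $F'$.

A request of the second kind may be shared. Let $K_e,K_f$ be the fragments of $F-e-f$ at the far ends of $e,f$. The only other hinge that could request the half at $z$ of $(F',e)$ is $(F'-f,z)$. For this to be a hinge, $F'-f$ must have a single fragment that contains $z$, which forces $x$ to end in $K_f$. Likewise, $(F',f)$ can be shared only if $x$ ends in $K_e$. So at most one of the two halves is shared, and we divide it equally between its two claimants.

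We have $\pi(F')\ge\pi(F)$ and $d_a(F)=d_a(F')-d_{ax}(F')$. By Cauchy–Schwarz,
$$\alpha\,d_a(F')^2+d_{ax}(F')^2\ \ge\ \frac{\alpha}{1+\alpha}\,d_a(F)^2.$$
Take $\alpha=\frac12$ for an unshared half and $\alpha=\frac14$ for a shared one. Each chosen link $x$ then adds at least $\frac13$ to one of the coefficients of $\pi(F)d_e(F)^2$ and $\pi(F)d_f(F)^2$, and at least $\frac15$ to the other.

Both coefficients started at $\frac12$ or more. They therefore end at values $(A,B)$ that are coordinatewise at least one of
$$\bigl(\tfrac76,\tfrac9{10}\bigr),\qquad\bigl(\tfrac9{10},\tfrac76\bigr),\qquad\bigl(\tfrac{31}{30},\tfrac{31}{30}\bigr).$$
In each case $AB\ge1$, so $Ad_e^2+Bd_f^2\ge2d_ed_f$. □

*Proof of Lemma 4.* Lemmas 6 and 7, together with $\lambda_e\ge1$, give
$$\sum_{\Omega_0}\pi(\mathcal Lg)^2\ \ge\ \sum_{\mathcal A}\pi d_e^2=\sum_{\Omega_0\cup\Omega_1}\pi\,g\,\mathcal Lg=\sum_{\Omega_0}\pi\,g\,\mathcal Lg.$$
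The first equality is summation by parts, and the second uses harmonicity.

Let $g$ be an eigenfunction of $P_0$ with eigenvalue $1-\beta$, where $\beta>0$. By (2), $\mathcal Lg=\kappa g$ on $\Omega_0$, with $\kappa=2\Lambda m\beta$. The inequality gives $\kappa^2\ge\kappa$, so $\kappa\ge1$. □

### C. Time Cost

**Return times.** We claim that $\pi(\Omega_1)\le n^2Z$. Fix a spanning tree of $H$. For $F\in\Omega_1$, this tree contains a path from the fragment to the root's component whose interior nodes are isolated in $F$. Adding the path gives a member of $\Omega_0$ of no smaller weight. That member and the two ends of the path determine $F$, which proves the claim.

Kac's formula [15] states that the mean return time to a set, starting from stationarity conditioned on that set, is the reciprocal of its stationary probability. So, starting from $\mu$, each step of $P_0$ costs at most $1+n^2$ steps of $P$ in expectation.

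**Sampling.** Let $\pi_i$, $Z_i$ and $\mu_i$ refer to stage $i$. Every stage is admissible, with weights at most $2m\Lambda$. In stage $0$ all weights are at least $m$, so
$$\mu_0(E_H)\ge(1+1/m)^{-m}\ge1/3.$$
Halving one weight gives $\mu_{i-1}\le2\mu_i$. Hence, if the preceding stage is exact, stage $i$ starts from a law bounded by $3\mu_i$.

From such a start, a lazy reversible chain with gap $\gamma$ is within total variation distance $e^{-\gamma t}$ of stationarity after $t$ steps, by $L^2$ contraction [15]. Choose
$$t=\Bigl\lceil4\Lambda m^2\ln\frac{2(s+1)}{\eta}\Bigr\rceil,\qquad T=\Bigl\lceil\frac{6(s+1)\,t\,(1+n^2)}{\eta}\Bigr\rceil.$$

By Lemma 4, the mixing error of a stage is at most $\eta/(2(s+1))$. Its expected length is at most $3t(1+n^2)$. By Markov's inequality, it exceeds $T$ steps with probability at most $\eta/(2(s+1))$. Coupling the stages one after another bounds the total error by $\eta$.

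There are at most $(s+1)T$ steps, and each takes $O(m)$ time. The total is $\widetilde O(\Lambda m^5n^2/\eta)$.

**Counting.** We use the telescoping product
$$Z=\frac{\pi_0(E_H)}{\mu_0(E_H)}\prod_{i=1}^{s}\frac{Z_i}{Z_{i-1}},\qquad \frac{Z_i}{Z_{i-1}}=1-\tfrac12\Pr_{\mu_{i-1}}[e_i\in F].$$
Each of the $s+1$ unknown quantities is at least $1/3$. By Hoeffding's inequality, polynomially many calls to the sampler estimate all of them within $\epsilon/(20(s+1))$ with probability at least $3/4$. For $\epsilon\le1$, the resulting estimate lies in $(1\pm\epsilon)Z$.

This completes the proof of Theorem 2. □

## V. Global Skyline Explanations

Call $X\in\zeta$ *$\tau$-common* if at least $\tau|\mathcal U|$ members of $\zeta$ are at least as good as $X$ in every measure. Let $\zeta'\subseteq\zeta$ be any supplied list, such as the candidates verified by the algorithm of [1]. Let $\mathsf{OPT}$ be the largest dominance power of at most $k$ explanations, each of which belongs to $\zeta'$ or is $\tau$-common. Dominance is always counted over all of $\zeta$.

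**Theorem 8.** *Suppose the link graph of $G^L(v_t)$ is admissible, as it is whenever $E$ is symmetric. In time polynomial in the input size, $k$, $1/\tau$ and $1/\delta$, one can find a set $\mathcal G$ of at most $k$ mutually non-dominating explanations such that, with probability at least $1-\delta$,*
$$\mathsf{DS}(\mathcal G)\ge(1-1/e)\,\mathsf{OPT}-\tau|\mathcal U|.$$

**Algorithm GSX.**

1. Draw $N_1=\lceil\tau^{-1}\ln(3k/\delta)\rceil$ samples from $\mathcal U$. Add those that lie in $\zeta$ to the supplied list, and let $C$ be its non-dominated members.
2. Draw $N_2=\lceil2\tau^{-2}\ln(6(|\zeta'|+N_1+1)^k/\delta)\rceil$ further samples.
3. Greedily choose up to $k$ members of $C$. Each choice dominates as many as possible of the further samples that lie in $\zeta$ and are not yet dominated.

*Proof.* First suppose that the samples are exactly uniform. Fix a set attaining $\mathsf{OPT}$. For each of its $\tau$-common members, step 1 fails to draw an explanation at least as good with probability at most $(1-\tau)^{N_1}\le\delta/(3k)$. So, with probability at least $1-\delta/3$, some subset of $C$ of size at most $k$ has dominance power at least $\mathsf{OPT}$.

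Next apply Hoeffding's inequality and a union bound. With probability at least $1-\delta/3$, every $\mathcal G'\subseteq C$ of size at most $k$ has empirical coverage within $\tau/2$ of $\mathsf{DS}(\mathcal G')/|\mathcal U|$.

Greedy selection attains a $1-1/e$ fraction of the best empirical coverage [16], which gives the stated bound. Running CSample with error $\delta/(3(N_1+N_2))$ adds at most $\delta/3$ to the failure probability. □

**The benchmark.** For arbitrary polynomial-time measures, $\mathsf{OPT}$ cannot be replaced by the unrestricted optimum unless NP = RP. Take a star with $m$ one-way links and a constant classifier, so that subgraphs encode truth assignments. Give satisfying assignments of a formula the scores $(1,1)$. Give every other assignment the scores $(x,1-x)$, with a different $x\in(0,1)$ for each.

After conjoining a fresh variable, at most half of the assignments satisfy the formula, and the empty one does not. A satisfiable formula then has optimum at least $|\mathcal U|/2-1$. Any answer with positive dominance power contains a satisfying assignment.

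## VI. Conclusion

Connected subgraphs of symmetric directed graphs, and of undirected graphs of minimum degree four, can be sampled and approximately counted in polynomial time. Dominance power over the whole interpretable space can therefore be estimated, up to a small fraction of $|\mathcal U|$, without enumeration. The running times have not been optimized or tested experimentally.

For a common weight $\lambda$ on unrestricted graphs, the problem is hard for $\lambda<1$ and tractable for $\lambda\ge2$. We conjecture that the threshold is $\lambda=1$. The only step in our proof that needs more than $\lambda\ge1$ is Lemma 7, at nodes of degree two and three.
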